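# A Sharp Variance Lower Bound for Two-Group Comparisons Given a Transitive U-Statistic Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

The empirical likelihood of Yu, Yang, Vexler and Hutson places a weight on each of the $n_1n_2$ between-group pairs, and its authors suggest that its Lagrange multiplier therefore converges unusually fast. We determine how small this multiplier can be when the kernel $h$ is transitive and bounded by one. This class contains the Wilcoxon-Mann-Whitney and Gehan kernels and the kernel for comparing two correlated areas under ROC curves. If $Eh=0$, we show that the standard deviations of the two projections of $h$ sum to at least $d=E|h|$, whatever the two distributions. Suppose further that $d>0$ and that the groups grow in a fixed positive proportion, with total size $n$. Then $\sqrt n$ times the multiplier has a normal limit with variance greater than 1, and the constant 1 is best possible for every proportion. We find the exact least asymptotic variance of the U-statistic for $d\le 1/50$ and, for equal groups and kernels with values in $\{0,\pm1\}$, for $d\ge 1/2$. As an application, the $\chi^2$ limits of the empirical likelihood test and of DeLong's test hold uniformly over the null distributions with $d\ge d_n$ if and only if $\sqrt n\,d_n\to\infty$.

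## 1. Introduction

This paper asks how much precision a rank comparison of two groups can gain from using all $N=n_1n_2$ between-group pairs. Yu et al. [1] build an empirical likelihood (EL) with one weight for each pair. They state that its Lagrange multiplier is $O_p(N^{-1/2})$, and offer this as a possible reason for the accuracy of their tests [1, Section 6 and (A.3)].

For a bounded kernel, the usual EL expansion [2] shows that this rate requires the kernel to be degenerate. The substantive question is therefore how close to degeneracy the rank kernels of [1] can come. Their tests are intended for nonexchangeable groups, so the two distributions $F$ and $G$ must be allowed to differ under the null hypothesis.

Sharp answers are known in two special cases. For one continuous marker, Birnbaum and Klose [3], following van Dantzig, bounded the variance of the Wilcoxon-Mann-Whitney statistic for arbitrary $F$ and $G$. See [4] for ties and an empirical version of the upper bound.

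For two continuous markers with $F=G$, the question becomes a comparison of Spearman's and Kendall's coefficients. Daniels [5] and Durbin and Stuart [6] gave the classical inequalities, and Schreyer et al. [7] found the exact region. The related inequality of Diaconis and Graham [8], and its counterpart for partial orders [9], also concern a single population.

We know of no corresponding bound for two markers, or for censored data, when $F\ne G$. Near-degeneracy matters in this setting: Demler et al. [10] showed that the test of DeLong et al. [11] fails for fitted nested models whose scores coincide in the limit.

We prove a sharp bound for arbitrary $F$ and $G$ and for every transitive kernel, as defined below. It cannot be obtained by extending the one-population inequalities unchanged. Our examples show that the direct two-group versions of the Durbin-Stuart and Diaconis-Graham inequalities are both false.

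Section 2 states the results. Section 3 adapts them to the tests of [1], Section 4 gives the examples, and Section 5 concludes. The proofs are in the Appendix.

## 2. Main Results

Let $X_1,\dots,X_{n_1}$ and $Y_1,\dots,Y_{n_2}$ be independent samples from $F$ and $G$ on a common measurable space, with $n_1,n_2\ge2$. Put $n=n_1+n_2$. In asymptotic statements we assume $n_1/n\to r\in(0,1)$.

We call a measurable kernel $h$ with values in $[-1,1]$ *transitive* if $h(x,y)=-h(y,x)$ and

$$h(x,y)>0\quad\Longrightarrow\quad h(z,y)\ge h(z,x)\ \text{ for all } z. \tag{1}$$

In words, if $y$ beats $x$, then $y$ does at least as well as $x$ against any third observation. This is a form of the strong stochastic transitivity used in paired comparisons, with no condition imposed on tied pairs. Every measurable strict partial order $\prec$ gives a transitive kernel

$$h(x,y)=I(x\prec y)-I(y\prec x),$$

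which we call an *order kernel*. These are exactly the transitive kernels with values in $\{0,\pm1\}$.

For independent $X\sim F$ and $Y\sim G$, define

$$\theta=Eh(X,Y),\qquad d=E|h(X,Y)|,\qquad \eta^2=\operatorname{Var}h(X,Y).$$

For an order kernel, $d$ is the probability that $X$ and $Y$ are comparable. The projections of $h$ are $a(z)=Eh(z,Y)$ and $b(z)=Eh(X,z)$, and we write $\sigma_{1,0}^2=\operatorname{Var}a(X)$ and $\sigma_{0,1}^2=\operatorname{Var}b(Y)$. Let $h_{ij}=h(X_i,Y_j)$ and $\hat\theta=N^{-1}\sum h_{ij}$. The asymptotic variance of $\sqrt n\,\hat\theta$ is

$$v^2=\frac{\sigma_{1,0}^2}{r}+\frac{\sigma_{0,1}^2}{1-r}.$$

*Theorem 1: For every transitive kernel and all $F$ and $G$,*

$$d\le E|a(X)|+\sigma_{0,1},\qquad\text{and hence}\qquad \sigma_{1,0}+\sigma_{0,1}\ge d-|\theta|. \tag{2}$$

*For every $d\in(0,1]$, equality holds in a comparison of two markers with $\theta=0$.*

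A comparison of two markers means the kernel (7) of Section 3.2. Hoeffding's decomposition [12, Chapter 12] and the Cauchy-Schwarz inequality turn (2) into a finite-sample bound:

$$\operatorname{Var}\hat\theta\ \ge\ \frac{\sigma_{1,0}^2}{n_1}+\frac{\sigma_{0,1}^2}{n_2}\ \ge\ \frac{(d-|\theta|)^2}{n}. \tag{3}$$

We next fix the proportion $r$. Put $\kappa=r(1-r)$ and define $\Lambda$ on $[0,1/4]$ by

$$\Lambda\big(t(1-t)\big)=\frac{1-4t/3}{(1-t)^2},\qquad 0\le t\le \tfrac12 .$$

This function increases strictly and continuously from $1$ to $4/3$.

*Theorem 2: Consider distributions with $\theta=0$ and a given $d>0$.*

*(i) Every transitive kernel satisfies $v^2\ge d^2\Lambda(\kappa d)$.*

*(ii) For every $r\in(0,1)$ and $d\le1/2$, some comparison of two markers has $v^2=d^2\Lambda(2\kappa d)$.*

*(iii) The value in (ii) is the exact minimum over all transitive kernels if $d\le1/50$, and over all order kernels if $d=1/2$.*

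*(iv) If $r=1/2$, every order kernel satisfies $v^2\ge 2d-2/3$. For each $d\ge1/2$, equality holds in a comparison of two markers.*

Now consider the EL test of $H_0:\theta=0$. Its multiplier $\lambda^*$ and log-likelihood ratio statistic $l$ are given by

$$\sum_{i,j}\frac{h_{ij}}{1+\lambda^*h_{ij}}=0,\qquad l=2\sum_{i,j}\log(1+\lambda^*h_{ij}), \tag{4}$$

where all $1+\lambda^*h_{ij}$ are positive.

*Corollary 1: Fix a transitive kernel and distributions with $\theta=0$ and $d>0$. Then*

$$\sqrt n\,\lambda^*\xrightarrow{d}N(0,v^2/\eta^4),\qquad v^2/\eta^4\ge\Lambda(\kappa d)>1 .$$

*For every $r$, the infimum of $v^2/\eta^4$ over comparisons of two markers equals 1.*

Ordinary EL for the mean of $n$ independent fair signs has limiting multiplier variance exactly 1. The $N$ pairs can approach this value but cannot reach it.

The bound also limits every other test. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

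*Corollary 2: Under the assumptions of Corollary 1, let $\Delta>0$. There are alternatives $(F_n,G_n)$, converging to $(F,G)$ in total variation and with $\sqrt n\,\theta_n\to\Delta$, against which any test of asymptotic level $\alpha$ at $(F,G)$ has limiting power at most $\Phi(\Delta/d-z_\alpha)$.*

Finally, we determine how small $d$ can be before the $\chi^2$ calibration fails. Let $S_{10}^2$ and $S_{01}^2$ be the sample variances of the row means and column means of $(h_{ij})$. Put

$$\hat V=\frac{S_{10}^2}{n_1}+\frac{S_{01}^2}{n_2},\qquad \hat\eta^2=\frac1N\sum_{i,j}h_{ij}^2,\qquad T=\frac{l\,\hat\eta^2}{N\hat V}. \tag{5}$$

For two markers, $T$ is the statistic of [1, Corollary 2] and $\hat\theta^2/\hat V$ is DeLong's statistic. Either may be assigned any value where it is undefined.

*Theorem 3: Let $d_n\in(0,1]$, and let $\mathcal P_n$ consist of all $(h,F,G)$ with $h$ transitive, $\theta=0$ and $d\ge d_n$. Then*

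$$\sup_{\mathcal P_n}\ \sup_x\,\big|P(T\le x)-P(\chi_1^2\le x)\big|\to0 \tag{6}$$

*if and only if $\sqrt n\,d_n\to\infty$. If $\sqrt n\,d_n\to0$, the supremum of the Type I error over $\mathcal P_n$ tends to 1 at every nominal level. These statements also hold for $\hat\theta^2/\hat V$, and when $\mathcal P_n$ is restricted to comparisons of two markers.*

## 3. Adaptations to Rank Tests

### 3.1 One ROC curve

The Wilcoxon-Mann-Whitney kernel $h(x,y)=\operatorname{sgn}(y-x)$ is an order kernel, with $d=P(X\ne Y)$. For continuous data and $r\le1/2$, Theorem 2(i) gives $v^2\ge(1-4r/3)/(1-r)^2$. This is the limiting form of the lower bound in [3] when the area under the curve (AUC) is $1/2$. Theorem 2(i) extends it to tied data. It also covers smoothed kernels $\psi(y-x)$ with $\psi$ odd, nondecreasing and bounded by one.

### 3.2 Two correlated AUCs

For bivariate observations, the kernel of [1, Section 3.2] is

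$$h(x,y)=I(x_1<y_1)-I(x_2<y_2). \tag{7}$$

Attach to each observation its group label. Write $z<_kz'$ if $z_k<z_k'$, or if $z_k=z'_k$ with $z$ in group 2 and $z'$ in group 1. Let $z\prec z'$ mean that $z<_1z'$ and $z'<_2z$. This is a strict partial order whose kernel agrees with (7) on between-group pairs. Thus $d$ is the probability that the two markers order a case and a control differently.

If ties are scored $1/2$, the kernel becomes

$$h(x,y)=\tfrac12\{\operatorname{sgn}(y_1-x_1)-\operatorname{sgn}(y_2-x_2)\}. \tag{8}$$

This is also transitive, because $h(x,y)>0$ forces $y_1\ge x_1$ and $y_2\le x_2$.

Let $\hat d=N^{-1}\sum|h_{ij}|$. Applying Theorem 1 to the empirical distributions shows that, under either convention and for every data set, DeLong's variance estimate satisfies

$$\hat V\ge\frac{(\hat d-|\hat\theta|)^2}{n-2}.$$

Suppose that $F=G$ with continuous marginals, and let $\tau$ and $\rho$ be Kendall's and Spearman's coefficients. Then $d=(1-\tau)/2$ and $\sigma_{1,0}^2=\sigma_{0,1}^2=(1-\rho)/6$. The Durbin-Stuart inequality $1-\rho\ge(1-\tau)^2/2$ reads

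$$v^2/d^2\ge 1/(3\kappa)\ge 4/3 .$$

By Theorem 2(ii), this fails for every $d<1/2$ once exchangeability is dropped. For example, when $r=1/2$ and $d=0.1$, the infimum of $v^2/d^2$ lies between $1.017$ and $1.037$. Daniels' inequality $3\tau-2\rho\ge-1$ does survive for equal group sizes: Theorem 2(iv) is its two-group form.

### 3.3 Survival curves and other partial orders

For right-censored data, let $z\prec z'$ mean that $z$ is an observed failure and that $z'$ is known to have survived longer. The resulting order kernel is Gehan's [13]. Our lower bounds therefore hold under arbitrary censoring in the two groups. The sufficiency part of Theorem 3 also applies, provided that the variance estimate (5) replaces the permutation variance used in [1].

More generally, consider any two-group test based on a partial order [14]. Let $\hat p_\pm$ be the proportions of pairs with $h_{ij}=\pm1$. Solving (4) gives

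$$\lambda^*=\frac{\hat p_+-\hat p_-}{\hat p_++\hat p_-},\qquad \log\frac{\hat p_+}{\hat p_-}=2\operatorname{artanh}\lambda^* .$$

Under the assumptions of Corollary 1, $\sqrt n$ times the log win ratio thus has limiting variance greater than 4. The constant 4 is sharp over order kernels.

### 3.4 Crossover designs

The carryover hypothesis (27) of [1] is $\theta=0$ for the kernel (8) with the second coordinate negated. For continuous responses, $d$ is the probability that two subjects from different sequences are ordered alike in both periods. With sequences of equal size, Theorem 2(iv) gives $\operatorname{Var}\hat\theta\ge(2d-2/3)/n$ under this hypothesis. A strong subject effect, which makes $d$ large, therefore limits the precision of the carryover test whatever the continuous response distributions are.

## 4. Examples

In Examples 1 to 3, an observation has a stratum $J\in\{0,1\}$ and a position $U\in[-1,1]$. Its markers are $3J+U$ and $3J-U$. The kernel (7) is then $\operatorname{sgn}(U_Y-U_X)$ within a stratum and zero between strata. Each example has $\theta=0$ by symmetry. Between-group ties have probability zero, and the atoms can be spread over short intervals to make the marginals continuous.

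*Example 1.* Let $X$ have $U=0$, with $J=0$ with probability $d$. Let $Y$ have $J=0$ and $U=\pm1$ with equal probabilities. Then $a(X)=0$ and $b(Y)=\pm d$, so equality holds in (2).

*Example 2.* Let $p,q\in(0,1/2]$. The law of $X$ spreads mass $p$ uniformly over each stratum, and divides the remaining mass equally between the endpoints of stratum 1. The law of $Y$ spreads mass $q$ uniformly over each stratum, and divides the remaining mass equally between the endpoints of stratum 0. Then $a(X)=-qU_X$ and $b(Y)=pU_Y$ almost surely, so

$$d=p+q-2pq,\qquad \sigma_{1,0}^2=q^2\left(1-\tfrac43p\right),\qquad \sigma_{0,1}^2=p^2\left(1-\tfrac43q\right).$$

Take $p=t/r$ and $q=t/(1-r)$ with $0<t\le\min(r,1-r)/2$. This gives

$$\kappa d=t(1-2t),\qquad \kappa^2v^2=t^2\left(1-\tfrac83t\right). \tag{9}$$

Hence $d$ ranges over $(0,1/2]$ and $v^2=d^2\Lambda(2\kappa d)$, which proves Theorem 2(ii).

*Example 3.* Let $F=G$, with $U$ uniform and independent of $J$, and $P(J=0)=p$. Then $d=p^2+(1-p)^2$ ranges over $[1/2,1]$, and $\sigma_{1,0}^2=\sigma_{0,1}^2=(3d-1)/6$. This attains the bound in Theorem 2(iv). It is a known extremal case of Daniels' inequality [7].

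*Example 4.* Theorem 1 fails if both standard deviations are replaced by mean absolute values. Take the order generated by $x_0\prec y_i\prec x_i\prec y_0$ for $i=1,2$, together with a reversed copy that is incomparable with it. Let $F$ and $G$ be uniform on the six $x$'s and the six $y$'s. Then $\theta=0$ and $d=14/36$, whereas $E|a(X)|+E|b(Y)|=12/36$. For two continuous markers with $F=G$, the inequality $d\le E|a(X)|+E|b(Y)|$ is true, and is that of [8].

*Example 5.* Transitivity cannot be dropped. Let $F=G$ be uniform on the Condorcet triple $(1,2,3)$, $(2,3,1)$, $(3,1,2)$, and let $h(x,y)=\frac13\sum_k\operatorname{sgn}(y_k-x_k)$. Then $d=2/9$, but both projections vanish almost surely. Thus (2) does not extend to combinations of three markers.

## 5. Concluding Remarks

For transitive kernels with $\theta=0$ and $d>0$, the pairwise EL has its stated $\chi^2$ limit without any further nondegeneracy assumption. Its multiplier has order $n^{-1/2}$, with the sharp lower constant given in Corollary 1. The good finite-sample behavior reported in [1] must therefore have an explanation other than a product rate.

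We have not determined the minimum of $v^2$ for every $d$. For order kernels, the cases left open are $1/50<d<1/2$ and, for unequal groups, $1/2<d<1$. We conjecture that Example 2 is optimal among order kernels for all $d\le1/2$. None of the results above depends on this conjecture.

## Appendix

Let $h$ be transitive and let $m_1,m_2>0$. Put $\mu=m_1F$ and $\nu=m_2G$, and define

$$B(z)=m_1\{b(z)-\theta\},\qquad \phi=\max\{-1,\min(1,B)\},\qquad g=1-\phi^2 .$$

For each $y$, let $d\mu_y(x)=|h(x,y)|\,d\mu(x)$, so that $\mu_y\le\mu$. Set

$$D(y)=1+B(y)^2-2\int\{|h(x,y)|+h(x,y)\phi(x)\}\,d\mu(x).$$

We need two lemmas. The first adapts the counting argument behind Landau's condition on tournament scores [15].

**Lemma 1.** *Let $\epsilon=\pm1$, and let $S\subset\{x:\epsilon h(x,y)>0\}$ be measurable. Then*

$$\int_S\epsilon\{B(y)-B(x)\}\,d\mu_y(x)\ge\mu_y(S)^2 .$$

*Proof.* Since $-h$ is also transitive, we may take $\epsilon=1$. For $x\in S$, the function $h(z,y)-h(z,x)$ is nonnegative by (1). Restricting its integral to $z\in S$ gives

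$$B(y)-B(x)\ge\mu_y(S)-\int_Sh(z,x)\,d\mu(z).$$

Integrate over $x\in S$ with respect to $\mu_y$. By antisymmetry, the subtracted term becomes

$$\frac12\int_S\int_S\{h(x,y)-h(z,y)\}\,h(z,x)\,d\mu(z)\,d\mu(x).$$

If $h(z,x)>0$, then (1) gives $h(y,x)\ge h(y,z)$, that is, $h(x,y)\le h(z,y)$. The case $h(z,x)<0$ is symmetric. The integrand is therefore nonpositive. ∎

**Lemma 2.** *For every $y$ and $q\in[0,1]$,*

$$D(y)+2\int\min(q,1-|\phi|)\,d\mu_y\ge 2q-q^2. \tag{A.1}$$

*In particular, $D(y)\ge0$. Moreover, $D(y)\ge1$ if $|B(y)|\ge5/2$.*

*Proof.* Put $c=B(y)$ and $\beta(x)=1+\phi(x)\operatorname{sgn}h(x,y)$. Then $0\le\beta\le2$ and $D(y)=1+c^2-2\int\beta\,d\mu_y$.

For $u\in[0,2]$ and $\epsilon=\pm1$, let $S=\{x:\epsilon h(x,y)>0,\ \beta(x)>u\}$. On $S$ we have $\epsilon\phi>-1$, and hence $\epsilon\phi\le\epsilon B$. By Lemma 1,

$$\int_S(\beta-u)\,d\mu_y\le(1-u+\epsilon c)\,\mu_y(S)-\mu_y(S)^2\le\tfrac14(1-u+\epsilon c)_+^2 .$$

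Summing over $\epsilon$ gives

$$\int(\beta-u)_+\,d\mu_y\le\tfrac14\{(1-u+c)_+^2+(1-u-c)_+^2\}. \tag{A.2}$$

Wherever $h(x,y)\ne0$, we have $1-|\phi|=\min(\beta,2-\beta)$, and so

$$\beta=\min(q,1-|\phi|)+(\beta-q)_++(\beta-2+q)_+ .$$

The right sides of (A.2) at $u=q$ and $u=2-q$ add to $\{(1-q)^2+c^2\}/2$. This proves (A.1). If $|c|\ge5/2$, then (A.2) at $u=0$ gives $D(y)\ge(|c|-1)^2/2>1$. ∎

Since $g=2\int_0^1\min(q,1-|\phi|)\,dq$, integrating (A.1) over $q\in[\delta,1]$ gives

$$(1-\delta)D(y)+\int g\,d\mu_y\ge\tfrac23-\delta^2,\qquad 0\le\delta\le1. \tag{A.3}$$

*Proof of Theorem 1.*

Integrating $D(y)\ge0$ with respect to $G$ gives

$$1+m_1^2\sigma_{0,1}^2\ \ge\ 2m_1\big[d+E\{a(X)\phi(X)\}\big]\ \ge\ 2m_1\{d-E|a(X)|\}.$$

Divide by $2m_1$ and take the infimum over $m_1>0$. This gives the first inequality in (2). The second follows from $E|a(X)|\le\sigma_{1,0}+|\theta|$. Example 1 gives equality. ∎

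*Proof of Theorem 2.*

The attainment statements were proved in Examples 2 and 3. For the lower bounds, let $t>0$, $m_1=r/t$ and $m_2=(1-r)/t$. Define

$$\Psi=\int(1+m_2^2a^2)\,d\mu+\int(1+m_1^2b^2)\,d\nu-2m_1m_2d=\frac{t^2+\kappa^2v^2-2t\kappa d}{t^3}.$$

This quantity is unchanged when the two groups are exchanged. By the definition of $D$,

$$\Psi=\int D\,d\nu+\int g\,d\mu+\int(m_2a+\phi)^2\,d\mu\ \ge\ \int D\,d\nu+\int g\,d\mu. \tag{A.4}$$

*Part (i).* Choose $t\le1/2$ with $t(1-t)=\kappa d$. Since $d\le1$, we have $t\le\min(r,1-r)$, so $m_2\ge1$. Averaging (A.3) with $\delta=0$ over $G$ and using (A.4) gives $\Psi\ge2/3$. This is the inequality $\kappa^2v^2\ge t^2(1-4t/3)$, which is (i).

*Part (iii) for $d\le1/50$.* Choose $t\le1/4$ with $t(1-2t)=\kappa d$. Then $t\le2\kappa d\le1/100$, and hence $t\le\kappa/49$. By (9), it suffices to prove $\Psi\ge4/3$. We do this by applying (A.3) to two disjoint parts of the integrals in (A.4).

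Put

$$k(z)=\int|h(x,z)|\,d\mu(x),\qquad k'(z)=\int|h(z,y)|\,d\nu(y),$$

and let $K=3/(1-r)$ and $C=3/r+7$. Define

$$\mathcal S=\{k\le K\},\qquad \mathcal L=\{k\ge K+7\},\qquad H=\{k'\ge C\},\qquad Z=\{k<K+\tfrac72\}.$$

Let $\delta_1=(1-\mu(H))_+$ and $\delta_2=(1-\nu(\mathcal L))_+$. Exchanging the groups exchanges $H$ and $\mathcal L$, so we may assume $\delta_1\ge\delta_2$. Since $\int k\,d\nu=m_1m_2d<1/t$, Markov's inequality gives

$$\nu(\mathcal S)\ge\tfrac23m_2\ge 30/r\ge3C. \tag{A.5}$$

We claim that the integrals in (A.1) and (A.3) may be restricted to $Z$ when $y\in\mathcal S$, and to $Z^c$ when $y\in\mathcal L$. It suffices to check this for (A.1). If $|B(y)|\ge5/2$, then $D(y)\ge1$ and the integral is not needed. Otherwise, only points $x$ with $h(x,y)\ne0$ and $|B(x)|<1$ contribute. For such $x$, condition (1) shows that $h(z,y)-h(z,x)$ does not change sign as $z$ varies. Therefore

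$$|k(x)-k(y)|\le|B(x)-B(y)|<\tfrac72,$$

which proves the claim.

Average the restricted form of (A.3), with $\delta=\delta_2$, over $y\in\mathcal L$. As $1-\delta_2\le\nu(\mathcal L)$, we obtain

$$\int_{\mathcal L}D\,d\nu+\int_{Z^c}g\,d\mu\ge\tfrac23-\delta_2^2. \tag{A.6}$$

If $\nu(\mathcal L)=0$, this holds trivially.

For $y\in\mathcal S$, put $Q(y)=\int_{Z\setminus H}g\,d\mu_y$. If $\delta_1>0$, then $\mu_y(H)\le1-\delta_1$. Since $1-|\phi|\le g$, the restricted form of (A.1) with $q=\delta_1$ gives $D(y)+2Q(y)\ge\delta_1^2$. This inequality is trivial if $\delta_1=0$. Adding the restricted form of (A.3) with $\delta=0$ gives

$$2D(y)+3Q(y)+\int_{Z\cap H}g\,d\mu\ge\tfrac23+\delta_1^2 .$$

Because $k'<C$ outside $H$, we have $\int_{\mathcal S}Q\,d\nu\le C\int_{Z\setminus H}g\,d\mu$. Averaging over $\mathcal S$ and using (A.5) now yields

$$\int_{\mathcal S}D\,d\nu+\int_Zg\,d\mu\ge\tfrac23+\delta_1^2. \tag{A.7}$$

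By (A.4), (A.6) and (A.7), $\Psi\ge4/3+\delta_1^2-\delta_2^2\ge4/3$.

*Part (iii) for $d=1/2$, and part (iv).* Let $h$ be an order kernel. By symmetry we may assume $\gamma=(1-r)/r\ge1$. Fix $y$ and let

$$A_-=\{x:x\prec y\},\qquad A_+=\{x:y\prec x\},\qquad A=A_-\cup A_+ .$$

Put $p_\pm=F(A_\pm)$, $p=F(A)$, $e=\int_A\int_{A^c}|h|\,dF\,dF$ and $R(y)=(p-\frac12)^2+2e$.

Every point of $A_-$ precedes every point of $A_+$. No point of $A^c$ precedes a point of $A_-$ or follows a point of $A_+$. Comparisons within $A_-$ or within $A_+$ cancel by antisymmetry. Hence

$$\int_{A_+}b\,dF-\int_{A_-}b\,dF=2p_-p_++e .$$

Since $b(y)=p_--p_+$, it follows that

$$b(y)^2-2\int h(x,y)b(x)\,dF(x)=p^2+2e=p-\tfrac14+R(y). \tag{A.8}$$

Next we count triples, as in the one-population theory [7]. For independent $X_1,X_2,X_3$ from $F$, consider the sum of $h(X_2,X_1)h(X_3,X_1)$ and its two cyclic shifts. Its mean is $3Eb(X)^2$. By transitivity it equals 1 if at least two of the three pairs are comparable, and 0 otherwise.

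The triple meets both $A$ and $A^c$ with probability $3p(1-p)$. On that event the sum vanishes unless a comparable pair is split between $A$ and $A^c$, which has probability at most $6e$. Thus

$$Eb(X)^2\le\tfrac13-p(1-p)+2e=\tfrac1{12}+R(y). \tag{A.9}$$

Integrate (A.8) and (A.9) with respect to $G$, and use $-2ab\le\gamma a^2+b^2/\gamma$. Since $R\ge0$ and $\gamma\ge1$, we obtain

$$(1-r)v^2=\gamma\sigma_{1,0}^2+\sigma_{0,1}^2\ge d-\frac14-\frac1{12\gamma}.$$

At $r=1/2$ this is (iv). At $d=1/2$ it reads $v^2/d^2\ge(1-4r/3)/(1-r)^2=\Lambda(\kappa)$, which completes (iii). ∎

*Proof of Theorem 3.*

*Step 1: expansion of the statistic.* Take any sequence of null triples $(h,F,G)$ with $n\eta^2\to\infty$. We follow the standard argument of [2]. Both $\hat\theta$ and $\hat\eta^2$ have variance at most $\eta^2/\min(n_1,n_2)$. Hence $\hat\eta^2/\eta^2\to1$ and $\hat\theta/\hat\eta^2\to0$ in probability.

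When $|\hat\theta|<\hat\eta^2$, the $h_{ij}$ take both signs, so $\lambda^*$ exists. By (4),

$$\hat\theta=\frac{\lambda^*}{N}\sum_{i,j}\frac{h_{ij}^2}{1+\lambda^*h_{ij}},\qquad\text{so}\qquad\frac{|\lambda^*|}{1+|\lambda^*|}\le\frac{|\hat\theta|}{\hat\eta^2}.$$

Thus $\lambda^*=o_p(1)$. Since $|h_{ij}|\le1$, Taylor expansion gives

$$\lambda^*=\frac{\hat\theta}{\hat\eta^2}\{1+o_p(1)\},\qquad T=\frac{\hat\theta^2}{\hat V}\{1+o_p(1)\}. \tag{A.10}$$

*Step 2: sufficiency.* Suppose that $\sqrt n\,d\to\infty$ along the sequence. Since $\eta\ge d$, Step 1 applies. Put $s_n^2=\sigma_{1,0}^2/n_1+\sigma_{0,1}^2/n_2$. By (3), $ns_n\ge\sqrt n\,d\to\infty$. Hoeffding's decomposition is

$$\hat\theta=\frac1{n_1}\sum_ia(X_i)+\frac1{n_2}\sum_jb(Y_j)+R_n,\qquad ER_n^2\le\frac1N=o(s_n^2).$$

Each linear summand is bounded by $O(1/n)=o(s_n)$. Lindeberg's theorem gives $\hat\theta/s_n\xrightarrow{d}N(0,1)$.

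The $i$th centered row mean differs from $a(X_i)$ by a variable with second moment $O(1/n)$. Also, $Ea(X)^4\le\sigma_{1,0}^2$ implies

$$\Big\{n_1^{-1}\sum_i a(X_i)^2\Big\}^{1/2}=\sigma_{1,0}+O_p(n^{-1/2}).$$

The triangle inequality now gives $S_{10}=\sigma_{1,0}+O_p(n^{-1/2})$, and likewise for $S_{01}$. Therefore $\hat V^{1/2}=s_n+O_p(1/n)=s_n\{1+o_p(1)\}$, and $T\xrightarrow{d}\chi_1^2$. The sequence was arbitrary and the limit law is continuous, so (6) follows.

*Step 3: necessity.* Fix $s,\zeta>0$ and put $\delta=s\sqrt{n_2}/n_1$. We perturb Example 1. For large $n$, let $X$ have markers $(0,0)$ with probability $\delta$, markers $(5,-5)$ with probability $\zeta/n_1$, and markers $(3,3)$ otherwise. Let $Y=(\xi,-\xi)$, where $\xi=\pm1$ has mean $\zeta/(s\sqrt{n_2})$.

The kernel (7) equals $\xi$, $-1$ and $0$ in the three cases. Thus $\theta=0$ and

$$\sqrt n\,d=\sqrt n\,\eta^2\to s\sqrt{1-r}/r .$$

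In particular, Step 1 applies.

Let $\hat\delta$ be the sample proportion of $(0,0)$, and let $M_n$ be the number of occurrences of $(5,-5)$. Then $\hat\delta/\delta\to1$ in probability, and

$$n_1\hat\theta=n_1\hat\delta\,\bar\xi-M_n,\qquad (n_1-1)S_{10}^2=n_1\hat\delta\,\bar\xi^2+M_n-n_1\hat\theta^2,\qquad S_{01}^2=\hat\delta^2\{1+o_p(1)\}.$$

Since $\bar\xi=O_p(n^{-1/2})$, we get $n_1^2\hat V=M_n+s^2+o_p(1)$. Consequently,

$$T\xrightarrow{d}T_\infty=\frac{(sW+\zeta-M)^2}{s^2+M},$$

where $W$ is standard normal and $M$ is an independent Poisson variable with mean $\zeta$.

Let $f(m)=1/(s^2+m)$. The Poisson identities $E\{Mf(M)\}=\zeta Ef(M+1)$ and $E\{M(M-1)f(M)\}=\zeta^2Ef(M+2)$, together with the strict convexity of $f$, give

$$ET_\infty=1+\zeta^2E\{f(M+2)-2f(M+1)+f(M)\}>1 .$$

Hence $T_\infty$ is not $\chi_1^2$. If $\sqrt n\,d_n$ is bounded along a subsequence, a large enough $s$ places these distributions in $\mathcal P_n$ along that subsequence, and (6) fails.

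If $\sqrt n\,d_n\to0$, every choice of $s$ and $\zeta$ is eventually allowed. The limiting rejection probability at level $\alpha$ is at least $e^{-\zeta}P(|W+\zeta/s|>z_{\alpha/2})$. Letting $s\to0$ and then $\zeta\to0$ shows that the supremum tends to 1. By (A.10), all these conclusions also hold for $\hat\theta^2/\hat V$. ∎

*Proof of Corollary 1.*

Steps 1 and 2 above apply to a fixed triple and give the normal limit. The variance bound follows from Theorem 2(i) and $\eta^2\le d$. In Example 2 we have $\eta^2=d$, so $v^2/\eta^4=\Lambda(2\kappa d)\to1$ as $d\to0$. ∎

*Proof of Corollary 2.*

For large $n$, define the usual least favorable alternatives [12, Chapter 25] by

$$\frac{dF_n}{dF}=1+\frac{\Delta\,a}{rv^2\sqrt n},\qquad \frac{dG_n}{dG}=1+\frac{\Delta\,b}{(1-r)v^2\sqrt n}.$$

Then $\theta_n=\Delta/\sqrt n+O(1/n)$. Since $a$ and $b$ are bounded and centered, the log-likelihood ratio converges under $(F,G)$ to $N(-\Delta^2/(2v^2),\Delta^2/v^2)$. The Neyman-Pearson lemma and Le Cam's third lemma bound the limiting power by $\Phi(\Delta/v-z_\alpha)$. Finally, $v\ge d$ by Theorem 2(i). ∎
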